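# A Topological Bound on the Tangential Step of Trust-Region-Based Algorithms, and Degenerate Constraints That Escape It

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust-region algorithms of Dennis, El-Alem, and Maciel reduce the objective by steps in the null space of the constraint Jacobian. We ask how large this null space can be kept near the feasible set when the constraints may be rewritten and regularity is not required.

Let the feasible set $M\subset\Re^n$ be a compact connected analytic manifold of dimension $d$. Call a system of equations for $M$ *simple* if the null space on $M$ is the tangent space. For analytic simple systems we determine the largest dimension that the null space can have almost everywhere near $M$. It equals the stable span of $M$ when $n>2d$, and it is zero whenever the Euler characteristic of $M$ is odd. When it is zero, the algorithm with damped Cauchy steps never takes a tangential step, for all but countably many damping factors and almost every starting point near $M$.

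In contrast, suppose that the constraints vanish on $M$ to a uniform order, and that off $M$ their Jacobian has exactly $n-d$ nonzero singular values, all of the matching order. Then every run that stays near $M$ has a limit point that is critical on $M$, even when no Lagrange multiplier exists. Real projective spaces have such systems for suitable $n$. Both results apply to every analytic projective plane in $\Re^7$.

**Key Words:** Equality constrained problems, trust region, regularity assumption, Mayer-Bliss points, tangential step, Stiefel-Whitney classes, stable span.

**AMS subject classification:** 65K05, 90C30, 57R20.

## 1 Introduction

Composite-step trust-region methods are a standard tool for the problem

$$\text{(EQ)}\equiv\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & C(x)=0,\end{cases}$$

where $f:\Re^n\to\Re$ and $C:\Re^n\to\Re^m$. In the approach of Byrd and Omojokun (1989)[17], one component of the step reduces the linearized infeasibility. The other component reduces a model of the Lagrangian in the null space of $\nabla C(x)^T$, for which $W(x)$ denotes a basis.

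Dennis, El-Alem, and Maciel (1997)[6] proved global convergence for a large class of such algorithms, assuming that the constraint gradients are linearly independent. El-Alem (1997)[7] removed that assumption. At a feasible limit, his theorem gives the first-order conditions or the Mayer-Bliss (Fritz John) conditions.

When there are more equations than the codimension of the feasible set, every feasible point is a Mayer-Bliss point, so this conclusion says nothing about $f$. Later theories for rank-deficient Jacobians were given by Curtis, Nocedal, and Wächter (2009)[5], Berahas, Curtis, O'Neill, and Robinson (2024)[3], and O'Neill and Tang (2026)[18]. They obtain optimality when the Jacobians have uniformly full rank or the merit parameter stabilizes. Otherwise they obtain only stationarity of the infeasibility.

One may hope to remove the difficulty by choosing better equations. The iterates are usually infeasible, so what matters is $W(x)$ *next to* the feasible set. This suggests the following question.

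> Given the feasible set, how many tangential directions can a good choice of equations keep available at nearby points?

We first answer it for analytic equations whose linearization on the feasible manifold $M$ gives the tangent space. These are exactly the equations for which every critical point of every objective has a multiplier. The answer is a topological invariant, and it can be zero. For example, it is zero for the rank-one orthogonal projectors in $\Re^3$, whichever equations of this kind are used. We show that the lost directions make particular algorithms of the class converge to non-stationary points at which their stopping test is satisfied in the limit.

We then show that giving up multipliers can restore all the directions. We prove a convergence theorem for the whole class, for runs that stay near $M$, when the constraints vanish to a uniform order in the sense of Definition 4.2. We construct such constraints, with $\nabla C=0$ on all of $M$, for real projective spaces in suitable dimensions.

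The closest earlier results are the following.

- It is classical that a regular level set has a trivial normal bundle; see Hector and Peralta-Salas (2012)[10] for the converse problem. The same argument covers maps of constant rank. We claim no novelty for this qualitative obstruction. Our result on the null space is the exact count, and its proof uses a generic projection in the spirit of the reductions of ideals of Northcott and Rees (1954)[16].
- Andreani, Martínez, Ramos, and Silva (2016)[1] characterized when approximate first-order conditions imply exact ones, for a fixed system of constraints. Andreani, Martínez, Santos, and Svaiter (2014)[2] showed that Newton's method can miss even the approximate conditions when multipliers do not exist.
- Safeguarded augmented Lagrangian methods need only an error bound to reach first-order points; see Kanzow and Krüger (2026)[13] and the work that they extend. All constraints in our negative results satisfy an error bound, so these results separate the two families of methods.

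We write $J(x)=\nabla C(x)^T$, and $P(x)$ is the orthogonal projector onto $\ker J(x)$. A subscript $k$ means evaluation at $x_k$, and we drop it within a single iteration. All norms are Euclidean. The letters $c$ and $K$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Kb$.

Section 2 recalls the algorithms, and Section 3 lists the assumptions. Section 4 defines the two kinds of constraints. The main results are stated in Section 5 and proved in Sections 6-8. Section 9 contains concluding remarks.

## 2 The Class of Algorithms

We use the class in the form given in [7]. The restriction $m<n$ made there is not needed to define the algorithms, and we drop it. Theorem 5.1 will show that it cannot always be met by the constraints of interest.

### 2.1 The Trial Step

Let $\ell(x,\lambda)=f(x)+\lambda^TC(x)$, and put

$$q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\tfrac12s^TH_ks,\qquad V_k(s)=\|C_k\|^2-\|C_k+J_ks\|^2 .$$

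Fix $\tau\in(0,1)$, $\gamma_1,\gamma_2\in(0,1]$, and $K_0>0$. A trial step for the radius $\delta$ has the form $s=s^n+s^t$, where $\|s^n\|\le\tau\delta$, $\|s\|\le\delta$, and $J_ks^t=0$.

The quasi-normal component $s^n$ satisfies

$$\|s^n\|\le K_0\|s^{mn}\|,\qquad V_k(s^n)\ge\gamma_1V_k(s^{cp}).\tag{2.1}$$

Here $s^{mn}$ is the shortest maximizer of $V_k$ in the ball of radius $\tau\delta$, and $s^{cp}$ maximizes $V_k$ in that ball along $-J_k^TC_k$.

The tangential component $s^t$ achieves at least the fraction $\gamma_2$ of the best decrease of $q_k$ available in the trust region from $s^n$ along $-W_kW_k^T\nabla q_k(s^n)$. It is zero when that direction is zero, in particular when $\ker J_k=\{0\}$.

### 2.2 The Iteration

The merit function is $\Phi(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$. For a trial step $s$ and a trial multiplier $\lambda^+$, let

$$Ared=\Phi(x_k,\lambda_k;\rho)-\Phi(x_k+s,\lambda^+;\rho),$$

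$$Pred=q_k(0)-q_k(s)-(\lambda^+-\lambda_k)^T(C_k+J_ks)+\rho V_k(s).$$

**Algorithm 2.1** Choose $\alpha_1,\eta_1\in(0,1)$, $\hat\rho>0$, $\rho_{-1}\ge1$, and $0<\delta_{\min}\le\delta_{\max}$. Iteration $k$ starts with $\rho=\rho_{k-1}$ and some $\delta\in[\delta_{\min},\delta_{\max}]$.

**Step 1.** Stop if $\|W_k^T\nabla f_k\|+\|J_k^TC_k\|=0$.

**Step 2.** Compute a trial step $s$ and a trial multiplier $\lambda^+$.

**Step 3.** If $Pred<\frac\rho2V_k(s)$, replace $\rho$ by $\hat\rho$ plus the value that gives equality.

**Step 4.** If $Ared<\eta_1Pred$, set $\delta=\alpha_1\|s\|$ and return to Step 2. Otherwise set $x_{k+1}=x_k+s$, $\lambda_{k+1}=\lambda^+$, and $\rho_k=\rho$.

A sequence generated in this way is called a *run*. We take the stopping tolerance to be zero in order to study limits. It does not matter below whether an increase of $\rho$ at a rejected trial is kept. The additional exit of [7], at infeasible points where $J_k^TC_k=0$, cannot occur in the region that we study.

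## 3 General Assumptions

**A1)** $M\subset\Re^n$ is a compact connected real-analytic submanifold without boundary. Its dimension $d$ and its codimension $r=n-d$ are positive.

**A2)** $f$ and $C$ are smooth on $\Re^n$, and $C=0$ on $M$.

**A3)** The multiplier estimates, including the trial ones, and the matrices $H_k$ are bounded. The singular values of the matrices $W_k$ are bounded above and away from zero.

Let $N$ be the normal bundle of $M$, and let $\Pi(p)$ be the orthogonal projector onto $T_pM$. Put $t(x)=\operatorname{dist}(x,M)$.

We work in a tube $U=\{x:t(x)<\bar t\}$, where $\bar t\le1$ is sufficiently small and depends only on $M$ and $C$. The nearest-point map $\pi:U\to M$ is analytic, and we put $\nu(x)=x-\pi(x)$. We call $C$ *analytic* if it is real-analytic on $U$. A map constructed near $M$ is extended to $\Re^n$ by a cutoff function.

## 4 Descriptions of the Feasible Set

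A point $p\in M$ is *critical* if $\Pi(p)\nabla f(p)=0$. It is a *first-order point* if $P(p)\nabla f(p)=0$, that is, if it has a Lagrange multiplier. It is a *Mayer-Bliss point* if $\nabla f(p)$ and the columns of $\nabla C(p)$ are linearly dependent.

**Definition 4.1** *The map $C$ is a simple description of $M$ if $\ker J(p)=T_pM$ for all $p\in M$.*

A description is simple exactly when critical points and first-order points coincide for every $f$. By Taylor's theorem and compactness, a simple description satisfies the error bound $\|C\|\asymp t$ on $U$.

For an analytic description we put

$$R=\max_{x\in U}\operatorname{rank}J(x),\qquad Z=\{x\in U:\operatorname{rank}J(x)<R\}.$$

Since $U$ is connected, $Z$ has measure zero. Thus $W(x)$ has $n-R$ columns almost everywhere in $U$.

**Definition 4.2** *The map $C$ is a uniform description of $M$, of integer order $\kappa\ge1$, if the following hold on $U\setminus M$: $\|C\|\asymp t^\kappa$, the rank of $J$ is $r$, and the nonzero singular values of $J$ are at least $ct^{\kappa-1}$.*

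If $\kappa\ge2$, then $J=0$ on $M$. Every point of $M$ is then a Mayer-Bliss point, and no point with $\nabla f\ne0$ has a multiplier.

**Definition 4.3** *The number $\mu(M)$ is the least $m$ for which there is a continuous map $G:M\to\Re^{m\times n}$ such that $G(p)$ is injective on $N_p$ for every $p$.*

Clearly $r\le\mu(M)\le n$. The *stable span* of $M$ is the largest $j$ such that $TM\oplus\Re$ has $j+1$ pointwise independent sections. We write $w_j(M)$ for the Stiefel-Whitney classes of $TM$ and $\chi(M)$ for the Euler characteristic.

## 5 Main Results

The first theorem counts the available directions.

**Theorem 5.1** *Assume A1-A2. Every analytic simple description satisfies*

$$\dim\ker J(x)\le n-\mu(M)\quad\text{for almost every }x\in U,$$

*and some analytic simple description gives equality almost everywhere. Moreover:*

*(a) $n-\mu(M)$ is at most the stable span of $M$, with equality if $n>2d$;*

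*(b) $n-\mu(M)\le d-j$ whenever $w_j(M)\neq0$;*

*(c) $n-\mu(M)=0$ whenever $\chi(M)$ is odd.*

Consider, for example, the real or complex orthogonal projectors of rank $j$ in dimension $l$, where $0<j<l$. This manifold has $\binom lj$ Schubert cells, so (c) applies whenever $\binom lj$ is odd. By (b), every nonorientable manifold loses at least one direction.

The next theorem treats the loss of all directions. For $\theta\in(0,1]$, the *damped Cauchy step* is

$$s^n=\min\Big\{\theta,\frac{\tau\delta}{\|u(x_k)\|}\Big\}u(x_k),\qquad u=-\frac{\|J^TC\|^2}{\|JJ^TC\|^2}J^TC.\tag{5.1}$$

**Theorem 5.2** *Assume A1-A3. Let $C$ be an analytic simple description with $R=n$, which is automatic if $\chi(M)$ is odd. Let the quasi-normal components also satisfy the condition $\|s^n\|\le K_1\|C_k\|$ of [6]. There are $\varepsilon_0,K_2>0$, independent of $f$, with the following properties.*

*(a) If $t(x_0)<\varepsilon_0$ and no iterate lies in $Z$, then every tangential component is zero, and $x_k$ converges to a point $x_\star\in M$ with $\|x_\star-x_0\|\le K_2\,t(x_0)$.*

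*(b) The step (5.1) meets all the conditions on $s^n$ in $U$, for suitable $\gamma_1$, $K_0$, and $K_1$. With this step, for all but countably many $\theta$ and almost every $x_0$ with $t(x_0)<\varepsilon_0$, no iterate lies in $Z$. The exceptional sets do not depend on $f$.*

Such a run ends next to its starting point, whatever the objective is, and the quantity in Step 1 tends to zero along it.

Losing a single direction is also harmful. Take $H_k=\beta I$ and

$$s^n=-a\,(J_k^TJ_k+\|C_k\|I)^{-1}J_k^TC_k,\qquad s^t=-\beta^{-1}P_k\nabla f_k.\tag{5.2}$$

This is a damped Levenberg-Marquardt step followed by exact minimization of the tangential model.

**Theorem 5.3** *Assume A1-A3. Let $C$ be an analytic simple description with $R>r$, which is automatic if $\mu(M)>r$. Let $f(x)=f_0(x)+\xi^Tx$, where $f_0$ is smooth.*

*For almost every $\xi\in\Re^n$, every sufficiently large $\beta$, and every sufficiently small $a>0$, there is a nonempty open set of starting points from which the steps (5.2) form a run without rejections, for suitable $\gamma_1$ and $K_0$. Along this run $\|W_k^T\nabla f_k\|+\|C_k\|\to0$, and $x_k$ converges to a point of $M$ that is not critical.*

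The last two theorems concern uniform descriptions.

**Theorem 5.4** *Assume A1-A3, and let $C$ be a uniform description of any order. Consider any run of Algorithm 2.1 whose iterates lie in $U$. Either it stops at a critical point, or it is infinite and*

$$t(x_k)\to0,\qquad\liminf_{k\to\infty}\|W_k^T\nabla f_k\|=0 .$$

*In the second case a subsequence of the iterates converges to a critical point.*

**Theorem 5.5** *Assume A1.*

*(a) If $M$ is diffeomorphic to the real projective space $\mathbb{RP}^d$, $n>2d$, and $2^d$ divides $n+1$, then $M$ has an analytic uniform description of order 2.*

*(b) If $M$ has a uniform description, then $N$ becomes trivial on a finite covering of $M$.*

The conditions on $n$ in (a) can always be met by appending variables that are zero on the feasible set. They hold for $d=2$ and $n=7$. Since $\chi(\mathbb{RP}^2)=1$, Theorem 5.2 applies to every analytic simple description of a projective plane in $\Re^7$. Theorem 5.4 applies to another description of the same set, whose Jacobian vanishes on it.

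## 6 Intermediate Results

In this section $C$ is a simple or a uniform description. In both cases $\|C\|\asymp t^\kappa$, with $\kappa=1$ in the simple case.

**Lemma 6.1** *Assume A1-A2. On $U$ we have $\|D^jC\|=O(t^{\kappa-j})$ for $j\le\kappa$, and*

$$\|J^TC\|\ge ct^{2\kappa-1}.\tag{6.1}$$

*If $C$ is uniform, then also*

$$\|P(x)-\Pi(\pi(x))\|=O(t)\quad\text{on }U\setminus M.\tag{6.2}$$

**Proof:** For $p\in M$ we have $\|C(x)\|\le K\|x-p\|^\kappa$. Hence all derivatives of $C$ of order less than $\kappa$ vanish on $M$, which gives the first claim. With $p=\pi(x)$, Taylor's theorem gives

$$C(x)=\frac{D^\kappa C(p)[\nu,\dots,\nu]}{\kappa!}+O(t^{\kappa+1}),\qquad J(x)h=\frac{D^\kappa C(p)[\nu,\dots,\nu,h]}{(\kappa-1)!}+O(t^\kappa\|h\|).$$

Thus $J\nu=\kappa C+O(t^{\kappa+1})$, and so $\nu^TJ^TC\ge ct^{2\kappa}$. This proves (6.1).

Let $h\in T_pM$ be a unit vector. The leading term of $J(x)h$ is zero, because $D^{\kappa-1}C$ vanishes identically on $M$. For a uniform description it follows that

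$$\|(I-P(x))h\|\le\frac{\|J(x)h\|}{ct^{\kappa-1}}=O(t).$$

The two projectors in (6.2) have the same rank $d$, so (6.2) follows. □

The following lemma collects the usual estimates for a trial step.

**Lemma 6.2** *Assume A1-A3. Every trial step at a point $x\in U$ satisfies*

$$V(s)\ge c\,t^{2\kappa-1}\min\{t,\delta\},\tag{6.3}$$

$$q(s^n)-q(s)\ge c\,g\min\{g,\delta\},\qquad g=\|P(\nabla f+Hs^n)\|,\tag{6.4}$$

$$Ared-Pred=O(\|s\|^2)+\rho\big(\|C+Js\|^2-\|C(x+s)\|^2\big).\tag{6.5}$$

*The constant in (6.3) does not depend on $f$. After Step 3,*

$$Pred\ge\tfrac\rho2V(s),\qquad|Ared-Pred|\le K\rho\|s\|^2.\tag{6.6}$$

**Proof:** Powell's estimate of the Cauchy decrease [19] gives

$$V(s^{cp})\ge\|J^TC\|\min\{\|J^TC\|/\|J\|^2,\ \tau\delta\}.$$

Since $V(s)=V(s^n)$, this and Lemma 6.1 give (6.3). The same estimate for the reduced model, with the radius $(1-\tau)\delta$, gives (6.4).

By the definitions, the part of $Ared-Pred$ that does not contain $\rho$ is

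$$-\big[f(x+s)-f-\nabla f^Ts-\tfrac12s^THs\big]-(\lambda^+)^T\big[C(x+s)-C-Js\big].$$

All trial points lie in a bounded set, so this is $O(\|s\|^2)$, and (6.5) holds. Finally, (6.6) follows from Step 3, (6.5), and $\rho\ge1$. □

We also have $2\|J^TC\|\,\|s^{mn}\|\ge V(s^{mn})\ge V(s^{cp})$, and therefore $\|s^{mn}\|\ge c\min\{t,\delta\}$. Consequently,

$$\|s^n\|\le\min\{Kt,\tau\delta\}\ \text{ implies the first condition of (2.1) for some }K_0.\tag{6.7}$$

The next lemma uses the rescaled merit function of Byrd, Gilbert, and Nocedal (2000)[4].

**Lemma 6.3** *Assume A1-A3. An iteration that starts in $U$ ends after finitely many trials. If an infinite run stays in $U$, then $t(x_k)\to0$.*

**Proof:** Let $x_k\notin M$. By (6.3) and (6.6), a trial step with $\|s\|\le ct^{2\kappa-1}$ is accepted if $c$ is small. Hence all radii of the iteration are at least $ct^{2\kappa-1}$, after reducing $c$. Each rejection multiplies the radius by at most $\alpha_1$, so the iteration ends. The accepted step $s_k$ satisfies $V_k(s_k)\ge ct^{4\kappa-2}$.

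If $x_k\in M$ and the algorithm does not stop, then $s^n=0$ and $g>0$. By (6.4) and (6.6), the trial step is accepted once the radius is small.

Let $\underline\ell$ be a lower bound for $\ell$ over all points within $\delta_{\max}$ of $U$ and all multipliers allowed by A3. Put

$$\Psi_k=\frac{\ell_k-\underline\ell}{\rho_{k-1}}+\|C_k\|^2\ge0 .$$

Since $\rho_k\ge\rho_{k-1}$,

$$\Psi_k-\Psi_{k+1}\ge\frac{Ared}{\rho_k}\ge\frac{\eta_1}2V_k(s_k)\ge c\,t(x_k)^{4\kappa-2}.$$

Summation over $k$ completes the proof. □

The proof also gives $\|C_{k+1}\|^2\le\Psi_0$ as long as $x_0,\dots,x_k\in U$. Suppose that $\|C\|$ is bounded away from zero outside $U$, which can be arranged by appending one equation that vanishes identically on $U$. Then every run with $x_0$ near $M$ and $\rho_{-1}$ large stays in $U$, as Theorem 5.4 requires.

The last lemma uses a splitting of the singular values, as in Fan and Yuan (2005)[8].

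**Lemma 6.4** *Assume A1-A2, and let $C$ be simple. On $U\setminus M$,*

$$(J^TJ+\|C\|I)^{-1}J^TC=\nu+O(t^2).$$

**Proof:** Let $S=J^TJ+\|C\|I$ and $p=\pi(x)$. Since $J=J(p)+O(t)$, the matrix $J$ has $r$ singular values that are at least $c$, and the others are $O(t)$. With $\|C\|\asymp t$, this gives $\|S^{-1}J^T\|=O(1)$. From $C=J\nu+O(t^2)$ we obtain

$$S^{-1}J^TC=\nu-\|C\|S^{-1}\nu+O(t^2).$$

The vector $\nu$ lies in the range of $J(p)^T$, so $\nu=J^Tz+O(t^2)$ for some $z=O(t)$. As $\|C\|\,\|S^{-1}\|\le1$, it follows that $\|C\|S^{-1}\nu=O(t^2)$. □

## 7 Simple Descriptions

We use two facts about vector bundles.

- The total Stiefel-Whitney class is multiplicative under direct sums, and $w_d(M)$ evaluated on the fundamental class is $\chi(M)$ modulo 2. See Milnor and Stasheff (1974)[14].
- Two stably isomorphic real bundles over $M$ that have the same rank, greater than $d$, are isomorphic. See Husemoller (1994)[11]. We refer to this as *cancellation*.

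### 7.1 The Dimension of the Null Space

**Proof of Theorem 5.1:** We must show that $R\ge\mu(M)$. Let $N^0=\{(p,y):p\in M,\ 0\ne y\in N_p\}$, and define

$$B:N^0\to\Re^m,\qquad B(p,y)=J(p)y .$$

The map $B$ never vanishes, because $C$ is simple.

As $\varepsilon\to0$, the maps $(p,y)\mapsto\varepsilon^{-1}C(p+\varepsilon y)$ converge to $B$ together with their first derivatives, uniformly on compact sets. Their derivatives have rank at most $R$ once $p+\varepsilon y\in U$. Hence $\operatorname{rank}DB(z)\le R$ for every $z\in N^0$. Since $B$ is linear in $y$, the range of $DB(z)$ contains $B(z)$.

Consider the set

$$Y=\{(z,A)\in N^0\times\Re^{R\times m}:AB(z)=0\}.$$

The map $(z,A)\mapsto AB(z)$ is a submersion because $B(z)\ne0$, so $Y$ is a smooth manifold.

Suppose that the projection $Y\to\Re^{R\times m}$ is a submersion at $(z,A)$. Then for every matrix $\dot A$ there is a tangent vector $\dot z$ with

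$$A\,DB(z)\dot z=-\dot AB(z).$$

The right-hand side ranges over all of $\Re^R$, so $A\,DB(z)$ has rank $R$. This is impossible: the range of $DB(z)$ has dimension at most $R$, and $A$ annihilates the nonzero vector $B(z)$ in it.

Thus every point of $Y$ is a critical point of the projection. By Sard's theorem, some matrix $A$ is not in its image. Then $G(p)=AJ(p)$ has $R$ rows and is injective on every $N_p$. Therefore $R\ge\mu(M)$.

For sharpness, take $G$ as in Definition 4.3 with $\mu=\mu(M)$ rows. By uniform approximation we may take $G$ to be polynomial. Then $C(x)=G(\pi(x))\nu(x)$ is an analytic simple description with $\mu$ equations, and so $R=\mu$.

The map $G$ also gives a bundle $N'$ of rank $\mu-r$ such that $N\oplus N'$ is trivial. Since $N\oplus TM$ is trivial, $N'$ and $TM$ are stably equivalent and have the same Stiefel-Whitney classes. Hence $w_j(M)\ne0$ implies $j\le\mu-r$. This is (b), and (c) is the case $j=d$.

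By cancellation, $TM\oplus\Re\cong N'\oplus\Re^{n-\mu+1}$. Hence the stable span is at least $n-\mu$. Conversely, suppose that $TM\oplus\Re\cong N''\oplus\Re^{j+1}$. Then $N\oplus N''$ is stably trivial and has rank $n-j\ge n-d$. If $n>2d$, it is trivial by cancellation, and so $\mu\le n-j$. This proves (a). □

### 7.2 Loss of All Directions

**Proof of Theorem 5.2:** (a) At a point of $U\setminus Z$ the null space is trivial. Hence $s=s^n$ and $\|s\|\le\min\{K_1\|C\|,\delta\}$. By (6.3), $V(s)\ge c\|C\|\,\|s\|$, and therefore

$$\|C\|-\|C+Js\|\ge\frac{V(s)}{2\|C\|}\ge\frac c2\|s\|.$$

Also $C(x+s)=C+Js+O(\|s\|^2)$. So, when $\|C\|$ is small,

$$\|C(x+s)\|\le\|C(x)\|-\frac c4\|s\|.$$

None of these constants depends on $f$.

If $\varepsilon_0$ is small, induction shows that the iterates stay in $U$, that $\|C_k\|$ decreases, and that $\sum_k\|s_k\|\le4\|C_0\|/c$. Since $M\subset Z$, no iterate lies in $M$, and by (6.1) the run does not stop. It converges, and its limit lies in $M$ by Lemma 6.3.

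(b) The step (5.1) is a multiple of $s^{cp}$ by a factor in $[\theta,1]$. Since $V$ is concave, the second condition of (2.1) holds with $\gamma_1=\theta$. From $\|J^TC\|^2\le\|C\|\,\|JJ^TC\|$ and (6.1) we get

$$\|u\|\le\frac{\|C\|^2}{\|J^TC\|}=O(\|C\|).$$

Together with (6.7), this gives the remaining conditions.

Decrease $\varepsilon_0$ so that $\|u\|\le\tau\delta_{\min}$ in the region visited in (a). At a point outside $Z$, the first trial step is then $\theta u$, and each rejection multiplies it by $\tau\alpha_1$. Hence $x_{k+1}=F_j(x_k)$ for some $j\ge0$, where

$$F_j(x)=x+\theta(\tau\alpha_1)^ju(x).$$

These maps are analytic on $U\setminus M$ and do not involve $f$.

Choose one point in each of the finitely many components of $U\setminus M$. At each chosen point, $\det(I+\sigma Du)$ vanishes for at most $n$ values of $\sigma$. Thus, for all but countably many $\theta$, no determinant $\det DF_j$ vanishes identically on a component.

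For such $\theta$, each $F_j$ is a local diffeomorphism almost everywhere, so the preimage of a null set under $F_j$ is null. There are only countably many finite compositions of the $F_j$. Hence the points that lie in $Z$, or are sent into $Z$ by one of these compositions, form a null set. □

Exceptional values of $\theta$ do occur. For $C=\nu$, the undamped Cauchy step lands exactly on $M$, where the full tangent space is available again.

Part (a) can also apply to exact Gauss-Newton steps. Let $C(X)=X^2-X$ on the symmetric matrices. If $X$ has eigenvalues $\xi_i\notin\{0,1\}$, put $\omega_i=1-1/\xi_i$. The Jacobian has the eigenvalues $\xi_i+\xi_j-1$, so it is singular exactly when some $\omega_i\omega_j=1$. A Gauss-Newton step squares each $\omega_i$. Hence these steps avoid $Z$ whenever $|\omega_i\omega_j|\ne1$ for all $i,j$ at the start. Near a projector they have length $O(\|C\|)$, and by (6.5) they are all accepted if $\rho_{-1}$ is large.

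### 7.3 Loss of Some Directions

Cover $M$ by finitely many analytic charts $\varphi:D\to M$, where $D\subset\Re^d$ is an open ball. Choose them so that each has an analytic orthonormal normal frame $E(v)\in\Re^{n\times r}$. Put $\psi(v,z)=\varphi(v)+E(v)z$.

**Lemma 7.1** *Assume A1-A2, and let $C$ be analytic and simple. For almost every $\bar v\in D$ there are a vector $\bar y\ne0$ and an analytic matrix function $\hat P$, defined near $(\bar v,\bar y,0)$, such that*

$$\hat P(v,y,\sigma)=P(\psi(v,\sigma y))\qquad\text{for }\sigma\ne0.$$

*Its values are orthogonal projectors of rank $n-R$, and the range of $\hat P(v,y,0)$ lies in $T_{\varphi(v)}M$.*

**Proof:** Let $e_j(x)$ be the $j$th elementary symmetric function of the eigenvalues of $J^TJ$. Put

$$Q=\sum_{j=0}^R(-1)^je_{R-j}\,(J^TJ)^j .$$

Both $e_R$ and $Q$ are analytic on $U$. Off $Z$, the matrix $Q$ is the product of the factors $\gamma I-J^TJ$ over the $R$ nonzero eigenvalues $\gamma$, so $Q=e_RP$. By continuity, $\|Q\|\le e_R$ on $U$.

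Substitute $x=\psi(v,\sigma y)$, with $\|y\|<1$ and $|\sigma|<\bar t$. Write $e_R=\sigma^i\tilde e$, where $\tilde e$ is analytic and $\tilde e(\cdot,\cdot,0)\not\equiv0$. The inequality $\|Q\|\le e_R$ shows that $Q=\sigma^i\tilde Q$ with $\tilde Q$ analytic.

Choose $\bar y\ne0$ such that $\tilde e(\cdot,\bar y,0)\not\equiv0$. Then $\tilde e(\bar v,\bar y,0)\ne0$ for almost every $\bar v$, and we take $\hat P=\tilde Q/\tilde e$. The remaining claims follow by continuity, the last one from $JP=0$ and $\ker J(\varphi(v))=T_{\varphi(v)}M$. □

**Proof of Theorem 5.3:** The proof has four parts.

*The objective.* A point $p$ is critical for $f$ exactly when $\xi=y-\nabla f_0(p)$ for some $y\in N_p$. The map $(p,y)\mapsto y-\nabla f_0(p)$ is a smooth map between $n$-dimensional manifolds, so it sends null sets to null sets. Its regular values $\xi$ are those for which $f|_M$ is a Morse function; compare Guillemin and Pollack (1974)[9]. Hence, for almost every $\xi$, a global minimizer $\varphi(\bar v)$ of $f|_M$ is nondegenerate and is a point at which Lemma 7.1 holds.

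After a linear change of $v$, the matrix $F=D\varphi(\bar v)$ has orthonormal columns. Let $\mathcal H=\nabla^2(f\circ\varphi)(\bar v)$. Take $\beta\ge\|\mathcal H\|$, and let $b\in(0,1]$ be the smallest eigenvalue of $\mathcal H/\beta$.

Write $\zeta=(v,y,\sigma)$, $\bar\zeta=(\bar v,\bar y,0)$, and $\bar P=\hat P(\bar\zeta)$. The reduced gradient

$$w(\zeta)=\hat P(\zeta)\nabla f(\psi(v,\sigma y))$$

is smooth near $\bar\zeta$. For $\sigma=0$ it equals $\hat P\,\Pi\nabla f(\varphi(v))$. The vector $\Pi\nabla f(\varphi(v))$ vanishes at $\bar v$ and has the derivative $F\mathcal H$ there. Therefore

$$w(\bar\zeta)=0,\qquad\partial_vw(\bar\zeta)=\bar PF\mathcal H,\qquad\partial_yw(\bar\zeta)=0.\tag{7.1}$$

Let $b_0=\|\partial_\sigma w(\bar\zeta)\|+1$, take $a\le b/4$, and put $\Lambda=2ab_0/b$. Below, the constants may depend on $\beta$ and on the bounds in A3, but not on $a$, $\varepsilon_1$, or $\varepsilon_2$.

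*Acceptance of a step.* Suppose that $x=\psi(v,\sigma y)$, where

$$\|\zeta-\bar\zeta\|<\varepsilon_1,\qquad\sigma>0,\qquad\|w(\zeta)\|<\Lambda\sigma.\tag{7.2}$$

Then $t\asymp\sigma$. By Lemma 6.4,

$$s^n=-a\sigma E(v)y+O(a\sigma^2),\qquad s^t=-w/\beta,\qquad\|s\|=O(a\sigma).$$

Hence $C+Js=(1-a)C+O(a\sigma^2)$, and $V(s)\ge a\|C\|^2$ for small $\varepsilon_1$. By this and (6.7), condition (2.1) holds with $\gamma_1=a$.

The step lies in the trust region because $\delta\ge\delta_{\min}$. Since $Ps^n=0$, the component $s^t$ minimizes the tangential model. By (6.6), $Ared/Pred=1+O(a)$. We fix $a$ so small that the step is accepted.

*Invariance of the last condition in (7.2).* We have $D\psi=[D\varphi(v),E(v)]+O(\sigma)$. Also $w=\hat P(\zeta)w$ lies within $O(\sigma^2)$ of $T_{\varphi(v)}M$. Therefore $x+s=\psi(v_+,z_+)$, where

$$v_+=v-\beta^{-1}F^Tw+O(\varepsilon_1\sigma),\qquad z_+=(1-a)\sigma y+O(\sigma^2).$$

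Put $\sigma_+=(1-a)\sigma$ and $y_+=z_+/\sigma_+$. Then $\zeta_+-\zeta=O(\sigma)$. Using (7.1) and $w=\bar Pw+O(\varepsilon_1\sigma)$, we obtain

$$w(\zeta_+)=\bar P\big(I-\beta^{-1}F\mathcal HF^T\big)\bar Pw-a\sigma\,\partial_\sigma w(\bar\zeta)+O(\varepsilon_1\sigma).$$

The matrix on the right has norm at most $1-b$, because the range of $\bar P$ lies in the range of $F$. If $\varepsilon_1$ is small compared with $a$, then

$$\|w(\zeta_+)\|\le\big[(1-b)\Lambda+ab_0\big]\sigma=(1-b/2)\Lambda\sigma<\Lambda\sigma_+ .$$

*The starting points.* Near $\bar\zeta$, the equation $w=0$ is equivalent to $\bar Pw=0$. This is a system of $n-R<d$ equations, and by (7.1) its derivative with respect to $v$ is onto.

By the implicit function theorem, the solutions of $w(v,\bar y,0)=0$ form a manifold of dimension $R-r\ge1$ through $\bar v$. Choose a solution $v_1\ne\bar v$ very close to $\bar v$. The point $\varphi(v_1)$ is not critical, since a nondegenerate critical point is isolated. The same theorem gives solutions $v(\sigma)$ of $w(v,\bar y,\sigma)=0$ with $v(\sigma)\to v_1$ as $\sigma\downarrow0$.

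Hence, for every $\varepsilon_2>0$, the points $\zeta$ that satisfy (7.2) and lie within $\varepsilon_2$ of $(v_1,\bar y,0)$ form a nonempty open set. Its image under $\zeta\mapsto\psi(v,\sigma y)$ is open.

From any such point, $\sigma_k=(1-a)^k\sigma_0$, and the total movement of $\zeta_k$ is $O(\varepsilon_2/a)$. For small $\varepsilon_2$, induction shows that (7.2) holds for all $k$. Thus $w(\zeta_k)\to0$, and $x_k$ converges to a point of $M$ so close to $\varphi(v_1)$ that it is not critical. □

## 8 Uniform Descriptions

For $\kappa\ge2$, a useful quasi-normal step has length of order $t$, while $\|C\|\asymp t^\kappa$. The condition $\|s^n\|\le K_1\|C\|$ of [6] forbids such steps, and El-Alem's condition (2.1) allows them.

The idea of the next proof is that a step of length about $\sqrt t$ can be rejected only if $\rho$ is already too large to need an increase.

**Proof of Theorem 5.4:** If the run stops at $x_k$, then $x_k\in M$ by (6.1), and $P_k\nabla f_k=0$. Since $T_{x_k}M\subset\ker J_k$, the point $x_k$ is critical.

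Let the run be infinite. By Lemma 6.3, $t=t(x_k)\to0$. Suppose, for a contradiction, that $\|P_k\nabla f_k\|\ge2\varepsilon>0$ for all large $k$. All statements below are for sufficiently large $k$.

By Definition 4.2,

$$\|s^n\|\le K_0\|s^{mn}\|\le K_0\|J^+C\|=O(t),$$

where $J^+$ is the pseudoinverse. Hence $g\ge\varepsilon$ in (6.4). Moreover, $q(s^n)-q(0)=O(t)$ and $\|C+Js\|\le\|C\|=O(t)$. Since $\delta\le\delta_{\max}$, there are $c_1,K_3>0$ such that every trial satisfies

$$Pred\ge c_1\delta-K_3t+\rho V(s)\tag{8.1}$$

for every value of $\rho$. In particular,

$$\delta\ge\sqrt t\quad\Longrightarrow\quad\rho\text{ is not increased and }Pred\ge\tfrac12c_1\delta.\tag{8.2}$$

This covers every trial at an iterate in $M$.

Now consider an iteration in which some trial radius is less than $\sqrt t$. The first radius is at least $\delta_{\min}>\sqrt t$. So there is a rejected trial, made with $\rho=\rho_{k-1}$, for which

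$$\delta\ge\sqrt t>\alpha_1\|s\| .$$

Let $p=\pi(x_k)$. By (6.2), $x_k+s=p+\Pi(p)s^t+O(t)$. The tangent vector $\Pi(p)s^t$ has length $O(\sqrt t)$, so $t(x_k+s)=O(t)$. The rejection, (8.2), and (6.5) give

$$\tfrac12(1-\eta_1)c_1\sqrt t<Pred-Ared\le O(t)+\rho_{k-1}\,O(t^{2\kappa}).$$

Therefore

$$\rho_{k-1}t^{2\kappa}\ge c\sqrt t.\tag{8.3}$$

Take any trial of the same iteration with $\|s\|\le t$. By Lemma 6.1,

$$C(x_k+s)-C-Js=O(t^{\kappa-2}\|s\|^2),$$

and both $C(x_k+s)$ and $C+Js$ are $O(t^\kappa)$. By (8.3), $\rho t^{2\kappa-2}\ge1$. Hence (6.5), (6.6), and (6.3) give

$$|Ared-Pred|\le K\rho\,t^{2\kappa-2}\|s\|^2,\qquad Pred\ge c\rho\,t^{2\kappa-1}\|s\|.$$

So there is $c_2>0$ such that every trial with $\|s\|\le c_2t$ is accepted.

It follows that all radii of this iteration are at least $\alpha_1c_2t$. By (6.3), all its trials have $V(s)\ge ct^{2\kappa}$. Then (8.3) gives

$$\tfrac12\rho_{k-1}V(s)\ge c\sqrt t\ge K_3t .$$

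By (8.1), the penalty parameter is not increased in this iteration either.

We have shown that $\rho_k$ is eventually constant. Since $t\to0$, (8.3) then fails for large $k$, so every trial has $\delta\ge\sqrt t$. By (8.2) and (6.6), there is $c_3>0$ such that every trial with $\|s\|\le c_3$ is accepted. All radii are therefore at least $\min\{\delta_{\min},\alpha_1c_3\}$.

By (8.2), each iteration now reduces $\Phi$ by a fixed positive amount. This is impossible, because $\Phi$ is bounded below. Hence $\liminf\|P_k\nabla f_k\|=0$, which by A3 is the stated limit.

Finally,

$$\|\Pi(\pi(x_k))\nabla f_k\|\le\|P_k\nabla f_k\|+O(t).$$

This follows from (6.2) off $M$, and from $T_{x_k}M\subset\ker J_k$ on $M$. Compactness gives a subsequence that converges to a critical point. □

**Proof of Theorem 5.5:** (a) Identify $M$ with $S^d/\{\pm1\}$. Let $L$ be the tautological line bundle, and let $jL$ be the sum of $j$ copies of it. Thus $jL=(S^d\times\Re^j)/\{\pm1\}$. Recall from [14] that $TM\oplus\Re\cong(d+1)L$.

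Consider the Clifford algebra with anticommuting generators $\iota_1,\dots,\iota_d$ of square $-1$. It has dimension $2^d$. For $u\in S^d$, left multiplication by $u_0+\sum_iu_i\iota_i$ is invertible and is odd in $u$. This trivializes $2^dL$, and hence $(n+1)L$. Therefore

$$N\oplus(d+1)L\cong\Re^{n+1}\cong rL\oplus(d+1)L .$$

Adding a complement of $(d+1)L$ shows that $N$ and $rL$ are stably isomorphic. Since $r>d$, cancellation gives $N\cong rL$.

Let $\tilde M\to M$ be the double covering, with deck transformation $u\mapsto-u$. The isomorphism $N\cong rL$ gives a continuous map $G:\tilde M\to\Re^{r\times n}$ such that $G(-u)=-G(u)$ and $G(u)$ is bijective on the normal space below $u$. Analytic functions are dense in the continuous functions on $\tilde M$, by Morrey (1958)[15]. After approximating $G$ and taking the odd part, we may assume that $G$ is analytic.

For $x\in U$, choose $u$ above $\pi(x)$ and put

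$$y(x)=G(u)\nu(x),\qquad C(x)=y(x)y(x)^T .$$

The vector $y$ is defined only up to sign, but $C$ is well defined and analytic.

Locally, $y$ is a submersion with $\|y\|\asymp t$, and the singular values of $Dy$ are bounded away from zero. The derivative of $y\mapsto yy^T$ sends $h$ to $yh^T+hy^T$, whose Frobenius norm is at least $\sqrt2\,\|y\|\,\|h\|$. Hence $\|C\|\asymp t^2$, the rank of $J$ is $r$ off $M$, and its nonzero singular values are at least $ct$.

(b) Take $x\notin M$ close to $M$. Let $\Sigma$ be the component through $x$ of the level set of $C$ in $U$. It is compact, because $\|C\|\asymp t^\kappa$.

By the constant rank theorem, $\Sigma$ is a $d$-dimensional manifold with tangent spaces $\ker J$. The same theorem shows that the range of $J$ is locally constant on $\Sigma$, and hence constant.

By (6.2), $\ker J(x')\cap N_{\pi(x')}=\{0\}$ for $x'\in\Sigma$. So $\pi:\Sigma\to M$ is a local diffeomorphism, and therefore a finite covering. Also, $J(x')$ maps $N_{\pi(x')}$ isomorphically onto a fixed space. This trivializes the pullback of $N$ to $\Sigma$. □

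## 9 Summary and Concluding Remarks

For analytic simple descriptions of a compact feasible manifold, the best possible number of tangential directions at almost all nearby points is $n-\mu(M)$. It is zero when the Euler characteristic is odd. Uniform descriptions keep all $d$ directions, and on them every run that stays near the manifold has a critical limit point. For projective spaces of even dimension, in the ambient dimensions of Theorem 5.5, both situations occur for the same feasible set. The Mayer-Bliss conditions cannot distinguish them, because they hold at every feasible point in both.

Our results concern exact null spaces in exact arithmetic, as in [6] and [7]. Methods that discard small singular values, such as that of Izmailov and Solodov (2004)[12], lie outside the class. Theorem 5.1 shows that rewriting the constraints as another analytic simple description cannot always replace such a device.

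Some questions remain open. Theorem 5.3 concerns one member of the class, and other members may succeed when only some directions are lost. Theorem 5.4, like the theorem of [7], concerns a subsequence. Finally, by Theorems 5.1(c) and 5.5(b), a simply connected manifold of odd Euler characteristic, such as the complex projective plane, has no uniform description. We do not know whether it has a description of some other kind for which the conclusion of Theorem 5.4 holds.
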